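# The Cost of Stein Reweighting with Subsampled Scores

Claude

*Autonomous unpublished manuscript*

## Abstract

Stein discrepancies serve both to measure the bias of an approximate posterior sample and to remove it by reweighting. Measurement is known to survive subsampling of the $L$ likelihood terms. We determine the cost of reweighting. For the inverse log kernel, reaching accuracy $\varepsilon$ takes $\varepsilon^{-2}\min(L,\varepsilon^{-2})$ likelihood evaluations under the standard kernel Stein discrepancy. Under its second-order variant it takes $\varepsilon^{-2}\min(L,C_P,\varepsilon^{-1})$, where $C_P$ is the Poincaré constant of the target. The upper and lower bounds match up to factors polynomial in the dimension, which may be as small as $O(\log(1/\varepsilon))$. A single online algorithm attains every rate and certifies its own accuracy on arbitrary input. In contrast, directly minimizing the stochastic Stein discrepancy is inconsistent, even when the input is an exact sample from the target.

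## 1 Introduction

Bayesian computation replaces integrals under a posterior $P$ by averages over a sample. When $P$ is built from a large number $L$ of likelihood terms, the sample often comes from a method like stochastic gradient Langevin dynamics [20], which reads few terms per step and converges to some $Q\neq P$. Stein discrepancies address this bias in two ways. They measure it [7, 10, 11, 17]. They also remove it: weights that minimize a kernel Stein discrepancy (KSD) turn $n$ draws from an unknown $Q$ into an $O(n^{-1/2})$ approximation of $P$ [14, 15, 16, 19]. Both uses need the score $\nabla\log p$ at every point, at a cost of $nL$ likelihood evaluations.

Gorham, Raj, and Mackey [12] removed this cost from measurement. Their stochastic Stein discrepancies (SSDs) use a separate minibatch at each point and still track convergence. They suggested that reweighting and thinning could profit in the same way. However, weights chosen after seeing the minibatches can fit the minibatch noise, so guarantees for measurement do not carry over.

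In this paper, we determine how much subsampling can help. Measuring a discrepancy to accuracy $\varepsilon$ takes order $\varepsilon^{-2}$ evaluations. Reducing it to $\varepsilon$ has the following optimal cost.

| Discrepancy | Targets | Evaluations | For large $L$ |
|---|---|---|---|
| standard KSD | any, even strongly log-concave | $\varepsilon^{-2}\min(L,\varepsilon^{-2})$ | $\varepsilon^{-4}$ |
| second-order KSD | any | $\varepsilon^{-2}\min(L,\varepsilon^{-1})$ | $\varepsilon^{-3}$ |
| second-order KSD | $C_P\le\varepsilon^{-1}$ | $\varepsilon^{-2}\min(L,C_P)$ | $C_P\,\varepsilon^{-2}$ |

Thus, for the standard KSD, no reweighting method gains from subsampling in the worst case once $\varepsilon\le L^{-1/2}$. For the second-order KSD and a well-connected target, repair is nearly as cheap as measurement. The upper bounds hold in every dimension and assume no smoothness of $Q$.

Section 2 defines the reweighting problem. Section 3 shows that minimizing the SSD fails and presents our algorithm. Section 4 states the upper and lower bounds, and Section 5 discusses their limits. Proofs are in the appendices.

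**Notation.** We write $\mu(f)=\int f\,d\mu$, $t_+=\max(t,0)$, and $|\cdot|$ for the Euclidean norm. The symbols $c,C$ denote positive absolute constants that may change from line to line. A Poincaré constant of $P$ is any $C_P$ with $\operatorname{Var}_P f\le C_P\,P(|\nabla f|^2)$ for all bounded Lipschitz $f$.

## 2 Improving Sample Quality

Let $P$ have a positive $C^1$ density $p$ on $\mathbb R^d$ with score
$$s=\nabla\log p=\frac1L\sum_{l=1}^L s_l .$$
An *evaluation* is the computation of one $s_l(x)$. We assume a known envelope $\sigma$ with $|s_l(x)-s(x)|\le\sigma(x)$ for all $l$ and $x$.

Let $\mathcal H$ be a separable Hilbert space of $C^1$ vector fields in which $|g(x)|\le\|g\|$ and each map $g\mapsto\operatorname{div}g(x)$ is continuous. Define $\xi(x,v)\in\mathcal H$ by
$$\langle g,\xi(x,v)\rangle=\langle v,g(x)\rangle+\operatorname{div}g(x).$$
Then $\xi$ is affine in $v$, and $\|\xi(x,v)-\xi(x,v')\|\le|v-v'|$. The Langevin Stein operator is $\mathcal Tg(x)=\langle g,\xi(x,s(x))\rangle$. The Stein discrepancy of $\nu=\sum_i w_i\delta_{x_i}$ is
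$$\mathcal S(\nu)=\sup_{\|g\|\le1}|\nu(\mathcal Tg)|=\Big\|\sum_i w_i\,\xi(x_i,s(x_i))\Big\|.$$
We set $k_P(x)=\|\xi(x,s(x))\|^2$.

A kernel $k(x,y)=\Phi(|x-y|^2)$ with reproducing kernel Hilbert space $H_k$ gives two standard choices.

1. The space $\mathcal H_1=H_k^d$ gives the *standard KSD* $\mathcal S_1$ [7, 11, 17].
2. The space $\mathcal H_2=\{\nabla u:u\in H_k\}$, with $\|\nabla u\|=\|u\|_{H_k}$, gives the *second-order KSD* $\mathcal S_2$ [4]. Its test functions are $\Delta u+\langle s,\nabla u\rangle$.

Unless stated otherwise, $k$ is the inverse log kernel [6, 12],
$$\Phi(r)=\frac1{1+\log(1+r/2)} .$$
We also use the inverse multiquadric (IMQ) kernel, $\Phi(r)=(1+r)^{-1/2}$. Both satisfy
$$\Phi(0)=1,\qquad \Phi'(0)=-\tfrac12,\qquad \Big|\frac{\Phi''(r)}{\Phi'(r)}\Big|\le\frac3{2+r},\qquad \Phi(r)=\int_0^\infty e^{-tr}\pi(dt), \tag{1}$$
where $\pi$ is a probability measure with positive density. In particular, $|u(x)|$ and $|\nabla u(x)|$ are at most $\|u\|_{H_k}$.

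Both discrepancies identify the target, as we verify in Appendix A.

**Proposition 1 (Both KSDs detect tight non-convergence).** *Suppose $s$ is Lipschitz and $(\nu_n)$ is tight. If $\mathcal S_1(\nu_n)\to0$ or $\mathcal S_2(\nu_n)\to0$, then $\nu_n\Rightarrow P$.*

A *reweighting procedure* receives $x_1,\dots,x_n$ drawn i.i.d. from an unknown $Q$. It evaluates terms $s_l(x_i)$ and returns a probability measure on the sample points. It may randomize, revisit points, and choose both $l$ and $i$ adaptively. Thinning is a special case.

## 3 Pessimistic Stein Reweighting

### 3.1 Minimizing the stochastic discrepancy

The obvious procedure attaches a minibatch score $v_i$ to each point and minimizes the weighted SSD $\|\sum_i w_i\xi(x_i,v_i)\|$ over the simplex. Our next result, proved in Appendix B, shows that this can ruin a perfect sample.

**Theorem 2 (SSD minimization is inconsistent).** *Let $P=\mathcal N(0,1)$ and $s_l(x)=-x+\zeta_l$, where the $\zeta_l$ sum to zero and are not all zero. Draw the $x_i$ i.i.d. from $P$, and use independent minibatches of a fixed size $m<L$. Let $z_-<0<z_+$ be the extreme possible values of $v_i+x_i$. Let $\hat\nu_n$ minimize the weighted SSD for $\mathcal H_1$ with the IMQ kernel.*

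*Almost surely, the minimum tends to $0$, but every weak limit point of $(\hat\nu_n)$ has score*
$$-x+z_+\mathbb I[x<x_0]+z_-\mathbb I[x>x_0]\qquad\text{for some }x_0\in[-\infty,\infty].$$
*In particular, no subsequence of $(\hat\nu_n)$ converges to $P$.*

The minimizer keeps only the points whose minibatches were most extreme.

### 3.2 The algorithm

Our algorithm builds a witness $g_t\in\mathcal H$ in one pass and has two safeguards against fitting the noise. One minibatch chooses each weight, while an independent one updates the witness. Each weight is also penalized by the largest plausible effect of the noise.

> **Algorithm 1: Pessimistic Stein reweighting**
>
> **Input:** points $x_1,\dots,x_n$, batch size $m$, level $\delta\in(0,1)$.
>
> Set $\ell=\log(8n/\delta)$, $\gamma(x)=\sigma(x)\sqrt{2\ell/m}$, and $g_0=0$. For $t=1,\dots,n$:
>
> 1. Form two independent averages $v_t,v_t'$ of $m$ terms $s_l(x_t)$, drawing each $l$ uniformly with replacement.
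> 2. Set $B_t=1+\|\xi(x_t,v_t)\|+2\gamma(x_t)$.
> 3. Set $w_t=B_t^{-2}\big(1-\langle g_{t-1},\xi(x_t,v_t)\rangle-2\gamma(x_t)\,|g_{t-1}(x_t)|\big)_+$.
> 4. Set $g_t=g_{t-1}+w_t\,\xi(x_t,v_t')$.
>
> **Output:** $W_t=\sum_{i\le t}w_i$ and $\nu_t=W_t^{-1}\sum_{i\le t}w_i\delta_{x_i}$.

The algorithm uses $2mn$ evaluations and $O(n^2)$ kernel computations. It can also be run with exact scores and $\sigma=0$, using $Ln$ evaluations.

**Related work.** Reweighting and thinning with exact scores are analyzed in [14, 15, 16, 19], and online thinning in [13]. Li, Dwivedi, and Mackey [15] obtain $O(n^{-1/2})$ error for off-target Markov chains under a moment condition on $dP/dQ$. Hodgkinson, Salomone, and Roosta [14] proposed subsampled Stein importance sampling and reported that consistency is retained. Theorem 2 shows that this fails when the Gram matrix is built from one fixed-size minibatch per point. Other recent work uses stochastic gradients to design a new sampler [5] or to correct the leading bias of a known integrator [21], whereas our sampler is a black box.

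Without noise, steps 3 and 4 are a damped relaxation, or passive-aggressive, update [1, 8] for the infeasible system $\mathcal Tg\ge1$. The use of two independent estimates recalls double sampling in reinforcement learning [3]. Our proofs borrow a supermartingale of Pinelis [18] and the moment doubling argument of Aida and Stroock [2].

## 4 Complexity Guarantees

We first show that the total weight $W_t$ certifies the output. We then bound the cost of making $W_n$ large and show that no procedure can do better.

### 4.1 Certifying the output

The following result, proved in Appendix C, assumes nothing about the origin of the points.

**Theorem 3 (Total weight certifies accuracy).** *Let $x_1,\dots,x_n$ be arbitrary, with $x_t$ allowed to depend on earlier minibatches. With probability at least $1-\delta$,*
$$\mathcal S(\nu_t)\le 3/\sqrt{W_t}\qquad\text{for every }t\le n\text{ with }W_t\ge1 .$$

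The left side is the exact discrepancy, although no exact score is computed. Hence $W_t$ serves as an effective sample size that remains valid for biased samplers.

### 4.2 Upper bounds

For a target with Poincaré constant $C_P$, call $\kappa$ a *noise constant* if, for all bounded Lipschitz $f$,
$$P(\sigma^2f^2)\le\kappa\big(P(f^2)/C_P+P(|\nabla f|^2)\big). \tag{2}$$
When $\sigma$ is constant, $\kappa=\sigma^2C_P$ works. We prove the next theorem in Appendix D.

**Theorem 4 (Three sufficient batch sizes).** *Let the $x_t$ be i.i.d. from $Q$ with $r=dP/dQ$, and let $\varepsilon\in(0,1]$. Suppose one of the following holds.*

- **(A.1)** *$\sigma$ is constant, and $m\ge1296\,\sigma^2\ell/\varepsilon^2$.*
- **(A.2)** *$\sigma$ is constant, each $g\in\mathcal H$ equals $\nabla u$ for some $u$ with $\sup|u|\le\|g\|$, and $m\ge77\,\sigma^2\ell/\varepsilon$.*
- **(A.3)** *Each $g\in\mathcal H$ is a gradient, $P$ has a Poincaré constant and a noise constant $\kappa$, and $m\ge216\,\kappa\ell$.*

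*Put $b=1+\sqrt{k_P}+3\gamma$ and $V=P(r^2b^4)^{1/2}$. If $n\ge1296\,V\varepsilon^{-2}\log(e/\delta)$, then, with probability at least $1-2\delta$,*
$$W_n\ge9/\varepsilon^2\qquad\text{and}\qquad\mathcal S(\nu_n)\le\varepsilon .$$

Gradient fields are special for the following reason. Tilting $P$ by an increasing function of $u$ makes the mean of $\mathcal T\nabla u$ negative, by an amount quadratic in $|\nabla u|$. This gain pays for the noise penalty, which is linear in $|\nabla u|$. A Poincaré inequality keeps the required tilt moderate, however large the witness becomes.

If the joint law of the input is within total variation distance $\eta$ of $Q^{\otimes n}$, the failure probability grows by at most $\eta$. This covers a geometrically ergodic chain thinned by a factor $O(\log n)$.

Condition (A.3) also covers control variates. Suppose $-\log p$ is $\alpha$-strongly convex with known minimizer $x_*$ and each $s_l$ is $\beta$-Lipschitz. Replace $s_l$ by $s_l-s_l(x_*)$, and take $\sigma(x)=2\beta|x-x_*|$ and $C_P=1/\alpha$. The Stein identity for the field $f^2(x)(x-x_*)$ and Young's inequality give
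$$P(f^2|x-x_*|^2)\le\frac{2d}\alpha P(f^2)+\frac4{\alpha^2}P(|\nabla f|^2).$$
So $\kappa=16d\beta^2/\alpha^2$ is a noise constant. It does not grow with $L$ when $\alpha$ and $\beta$ are both proportional to $L$. The cost of reweighting then falls from $Ln$ to $L+O(\kappa n\log(n/\delta))$.

### 4.3 Lower bounds

Call an instance $(s_1,\dots,s_L,Q)$ *regular* if each $s_l$ is a $2$-Lipschitz gradient field, $|s_l-s|\le1$, and $dP/dQ\le4$. The next theorem is proved in Appendix E.

**Theorem 5 (Lower bounds for every procedure).** *There is an absolute constant $A$ with the following property. Let $n\ge2$, $d\ge A\log n$, and $1\le L\le n$. Fix any reweighting procedure that makes at most $N\ge1$ evaluations, and let $\nu$ be its output.*

*(a) There is a regular instance with $L$ terms and $\frac12I\preceq-\nabla^2\log p\preceq\frac32I$ on which, with probability at least $3/4$,*
$$\mathcal S_1(\nu)\ge d^{-16}\min\big(L^{-1/2},\sqrt{L/N}\big).$$
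*The same holds for the IMQ kernel.*

*(b) There is a regular instance with $L$ terms and Poincaré constant $d^{15}L$ on which, with probability at least $3/4$,*
$$\mathcal S_2(\nu)\ge d^{-16}\min\big(L^{-1},\sqrt{L/N}\big).$$

In both constructions, $Q$ favors points where a small random component of the score has a particular sign. Learning that sign at one point costs about $L$ evaluations. A small discrepancy forces the weights to spread over many points, so this cost must be paid many times.

### 4.4 The optimal cost

Fix $n,d,L,\varepsilon$ and $M\le\infty$. Consider all regular instances with at most $L$ terms and Poincaré constant at most $M$. Let $N_j$ be the least positive evaluation budget with which some procedure achieves $\mathcal S_j(\nu)\le\varepsilon$, with probability at least $1/2$, on each of them. Appendix F combines Theorems 4 and 5 into our main result.

**Theorem 6 (The cost of Stein reweighting).** *There is an absolute constant $A$ such that, if $\varepsilon\in(0,1]$, $n\ge Ad^2/\varepsilon^2$, $d\ge A\log n$, and $M\ge d^{15}$, then*
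$$N_1\approx\varepsilon^{-2}\min(L,\varepsilon^{-2})\qquad\text{and}\qquad N_2\approx\varepsilon^{-2}\min(L,M,\varepsilon^{-1}).$$
*Here $\approx$ means equality up to a factor $d^{A}$. Algorithm 1 attains both bounds.*

For small $\varepsilon$ we may take $n=\lceil\varepsilon^{-3}\rceil$ and $d=\lceil A\log n\rceil$. The bounds then match up to powers of $\log(1/\varepsilon)$.

## 5 Discussion and Future Work

Subsampling makes every kernel Stein discrepancy cheap to measure, but the cost of reducing one depends on its Stein set. With gradient fields and a Poincaré inequality, logarithmic batches suffice. Without the inequality, the worst-case number of evaluations per point grows as $\varepsilon^{-1}$. With general vector fields it grows as $\varepsilon^{-2}$.

Our lower bounds concern nonnegative weights, evaluations at the sample points, and dimensions at least of order $\log n$. They do not exclude faster rates in a fixed low dimension or under smoothness assumptions on $Q$. The exponent $3$ is an upper bound for the IMQ kernel too, but our matching lower bound uses the slow decay of the inverse log kernel. It would also be useful to remove the need for a known envelope $\sigma$ and to combine Algorithm 1 with the compression methods of [15].

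## A Proof of Proposition 1: Both KSDs detect tight non-convergence

With $\pi$ as in (1), define
$$\varphi(x)=\int_1^2e^{-t|x|^2}\pi(dt). \tag{3}$$
The kernel $k(x,y)-\varphi(x-y)$ is positive semidefinite. Hence the reproducing kernel Hilbert space of $\varphi$ embeds contractively in $H_k$, and each $\nabla\varphi(\cdot-z)$ lies in both $\mathcal H_1$ and $\mathcal H_2$.

The functions $\mathcal T\nabla\varphi(\cdot-z)$ are bounded and continuous, so any weak limit point $\mu$ integrates them to zero. That is, $(\Delta\mu-\operatorname{div}(s\mu))*\varphi=0$. Since $\varphi$ is a Schwartz function with positive Fourier transform, $\Delta\mu=\operatorname{div}(s\mu)$ as distributions. By Echeverría's theorem [9, Thm. 4.9.17], a probability measure solving this equation is stationary for $dX=s(X)\,dt+\sqrt2\,dB$. This nondegenerate diffusion has $P$ as its only stationary law. ∎

## B Proof of Theorem 2: SSD minimization is inconsistent

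The labels $z_i=v_i+x_i$ are i.i.d., independent of the points, and have mean zero and finite support $\mathcal Z$. Write $\mathcal T_zg=g'+(z-x)g$, and let $\rho_n$ be the minimum of the weighted SSD. Uniform weights and the strong law in Hilbert space give $\rho_n\to0$ almost surely. Constants in this section may depend on $\mathcal Z$.

**The minimum is not too small.** Let $R=\sqrt{3\log n}$. Almost surely, $\max_{i\le n}|x_i|\le R$ eventually. Put $a=2+\max_{z\in\mathcal Z}|z|$ and
$$g(x)=e^{x^2/2}\sinh(ax)\chi(x),\qquad\chi(x)=\exp(-e^{-R}\cosh x).$$
For $|x|\le R$ and $z\in\mathcal Z$,
$$\mathcal T_zg=e^{x^2/2}\chi\,\big(a\cosh ax+(z-e^{-R}\sinh x)\sinh ax\big)\ge e^{-1}.$$

The function $g$ is entire, and for $|y|\le1$,
$$|g(x+iy)|\le\exp\big(x^2/2+a|x|-e^{|x|-R}/4\big).$$
The Fourier transform of the IMQ kernel is $2K_0(|\omega|)\ge ce^{-2|\omega|}$. Shifting contours and applying Plancherel's theorem gives
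$$\|g\|^2\le C\sum_\pm\int|g(x\pm i)|^2dx\le e^{(1+o(1))R^2},$$
where the last step splits the integral at $|x|=R+\sqrt R$. Hence $\rho_n\ge e^{-1}/\|g\|\ge n^{-3/2-o(1)}$.

**Optimality forces extreme labels.** Let $\hat w$ be the optimal weights and $u_n=\rho_n^{-2}\sum_i\hat w_i\xi(x_i,v_i)$, so that $\|u_n\|=1/\rho_n$. Optimality on the simplex gives $\mathcal T_{z_i}u_n(x_i)\ge1$ for all $i$, with equality when $\hat w_i>0$.

Fix a compact interval $I$. By Borel–Cantelli, almost surely and eventually, each point of $I$ lies between two sample points that have any prescribed label and are at most $\log^2n/n$ apart. Near $I$, the second derivative of $\mathcal T_zu_n$ is $O(1/\rho_n)$. Linear interpolation therefore gives
$$\mathcal T_zu_n\ge1-\tau_n\ \text{ on }I\text{ for all }z\in\mathcal Z,\qquad\tau_n=O\Big(\frac{\log^4n}{n^2\rho_n}\Big)\to0. \tag{4}$$

Averaging (4) over the law of $z$ shows that eventually $(pu_n)'\ge p/2$ on $I$. Let $y_n$ minimize $|pu_n|$ over $I$. For each $h>0$ there is then a $c'>0$, independent of $n$, such that on $I$ we have $u_n(x)\ge c'$ for $x\ge y_n+h$ and $u_n(x)\le-c'$ for $x\le y_n-h$.

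At a point $x_i\in I$ with $\hat w_i>0$, (4) gives $(z_i-z)u_n(x_i)\le\tau_n$ for all $z\in\mathcal Z$. For large $n$, such a point thus has $z_i=z_-$ if $x_i\ge y_n+h$, and $z_i=z_+$ if $x_i\le y_n-h$.

**Passing to the limit.** Suppose $\hat\nu_n\Rightarrow\mu$ along a subsequence. Refine it so that $\sum_i\hat w_i\delta_{(x_i,z_i)}$ converges, and let $\bar z(x)$ be the conditional mean of the label under the limit.

Test against translates of $e^{-x^2}$, which lie in $H_k$. Since $\rho_n\to0$, the argument of Appendix A gives $\mu'=(\bar z-x)\mu$. So $\mu$ has a positive density with score $\bar z(x)-x$. Passing to a limit of $y_n$, the previous step shows that on $I$ the function $\bar z$ equals $z_+$ to the left of some point and $z_-$ to its right. Letting $I$ increase to $\mathbb R$ proves the claim. ∎

## C Proof of Theorem 3: Total weight certifies accuracy

We use the following form of Pinelis's inequality [18].

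**Lemma 7 (Hilbert martingale bound).** *Let $(M_j)$ be a martingale in a Hilbert space with $M_0=0$ and $\|M_j-M_{j-1}\|\le c_j$ for predictable $c_j$. For each $\lambda>0$, with probability at least $1-2e^{-\ell}$,*
$$\|M_j\|\le\frac\ell\lambda+\frac\lambda2\sum_{i\le j}c_i^2\qquad\text{for all }j.$$

**Proof.** Let $D$ have mean zero and $\|D\|\le c$. Then $\|x+D\|^2\le\|x\|^2+c^2+2\langle x,D\rangle$. The right side lies between $(\|x\|-c)^2$ and $(\|x\|+c)^2$, and its mean is their midpoint. Since $y\mapsto\cosh(\lambda\sqrt y)$ is convex and increasing,
$$\mathbb E\cosh(\lambda\|x+D\|)\le\cosh(\lambda\|x\|)\cosh(\lambda c).$$
Thus $\cosh(\lambda\|M_j\|)\exp(-\frac{\lambda^2}2\sum_{i\le j}c_i^2)$ is a supermartingale. Apply Ville's inequality. ∎

**An energy inequality.** Let $\mathcal E$ be the event that $v_t$ and $v_t'$ are both within $\gamma(x_t)$ of $s(x_t)$ for all $t$. Apply Lemma 7 to each minibatch, with $c_j=\sigma(x_t)/m$ and the optimal $\lambda$. This gives $\mathbb P(\mathcal E^c)\le4ne^{-\ell}=\delta/2$.

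On $\mathcal E$ we have $\|\xi(x_t,v_t')\|\le B_t$. Moreover, when $w_t>0$,
$$\langle g_{t-1},\xi(x_t,v_t')\rangle\le\langle g_{t-1},\xi(x_t,v_t)\rangle+2\gamma(x_t)|g_{t-1}(x_t)|=1-w_tB_t^2 .$$
Hence $\|g_t\|^2-\|g_{t-1}\|^2\le2w_t-w_t^2B_t^2$. Summing gives
$$\|g_t\|^2+\sum_{i\le t}w_i^2B_i^2\le2W_t\qquad\text{on }\mathcal E. \tag{5}$$
Since $B_i\ge1$, Cauchy–Schwarz and (5) give $W_t^2\le2nW_t$. So $W_t\le2n$.

**Removing the noise.** Let $M_t=g_t-\sum_{i\le t}w_i\xi(x_i,s(x_i))$. The weight $w_i$ is fixed before the second minibatch is drawn. Thus step $i$ contributes $m$ martingale differences to $M_t$, each of norm at most $w_i\sigma(x_i)/m$. On $\mathcal E$, since $2\gamma(x_i)\le B_i$, the squares of these bounds sum to
$$\sum_{i\le t}\frac{w_i^2\gamma(x_i)^2}{2\ell}\le\frac{W_t}{4\ell}.$$

Apply Lemma 7 with $\lambda=2\ell/\sqrt j$ for $j=1,\dots,2n$, at a total failure probability of $\delta/2$. If $W_t\ge1$, the choice $j=\lfloor W_t\rfloor\ge W_t/2$ gives
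$$\|M_t\|\le\frac{\sqrt j}2+\frac{W_t}{4\sqrt j}\le\sqrt{W_t}.$$
Therefore $W_t\,\mathcal S(\nu_t)\le\|g_t\|+\|M_t\|\le(\sqrt2+1)\sqrt{W_t}$. ∎

## D Proof of Theorem 4: Three sufficient batch sizes

Put $R=\sqrt{18}/\varepsilon$ and $G=3\gamma$, so that $G^2=18\sigma^2\ell/m$. The key step is the following lemma, proved in Appendix D.1.

**Lemma 8 (A tilt absorbs the noise penalty).** *Under any of (A.1)–(A.3), for every $g\in\mathcal H$ with $\|g\|\le R$, there is an $F\ge0$ with*
$$P(F)=1,\qquad P(F^4)\le81,\qquad P\big(F\,(\mathcal Tg+G|g|)\big)\le\tfrac12 .$$

For such a $g$, let $h_g=(1-\mathcal Tg-G|g|)_+$. Lemma 8 gives $Q(rFh_g)=P(Fh_g)\ge\frac12$. Two applications of Cauchy–Schwarz yield
$$\tfrac14\le Q(h_g^2/b^2)\,P(rF^2b^2)\le9V\,Q(h_g^2/b^2). \tag{6}$$
Also $h_g\le1+R\sqrt{k_P}\le Rb$.

Define $Y_t=h_{g_{t-1}}(x_t)^2/(R\,b(x_t))^2$ if $\|g_{t-1}\|\le R$, and $Y_t=1$ otherwise. Then $Y_t\in[0,1]$. By (6) and $V\ge1$, its conditional mean given the past is at least $1/(36VR^2)$. Since $e^{-y}\le1-y/2$ on $[0,1]$,
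$$\mathbb P\Big(\sum_{t\le n}Y_t\le1\Big)\le e\,\mathbb E\,e^{-\sum_tY_t}\le\exp\Big(1-\frac n{72VR^2}\Big)\le\delta. \tag{7}$$

On the event $\mathcal E$ of Appendix C, we have $w_tB_t^2\ge h_{g_{t-1}}(x_t)$ and $B_t\le b(x_t)$. Suppose in addition that $W_n<9/\varepsilon^2=R^2/2$. Then (5) gives $\|g_t\|\le R$ for all $t$, and
$$R^2\sum_tY_t\le\sum_tw_t^2B_t^2\le2W_n<R^2 .$$
By (7), this has probability at most $\delta$. The success event of Theorem 3 is contained in $\mathcal E$, so both conclusions hold with probability at least $1-2\delta$. ∎

### D.1 Proof of Lemma 8: A tilt absorbs the noise penalty

Hölder's inequality and $P(1/r)\le1$ give $P(b^{4/3})\le V^{2/3}<\infty$. So $\mathcal Tg\in L^1(P)$. Since $g$ is bounded, integration by parts with a cutoff gives
$$P(F\,\mathcal Tg)=-P(\langle\nabla F,g\rangle)\qquad\text{for bounded Lipschitz }F. \tag{8}$$

**Case (A.1).** Here $GR\le\frac12$, and $F=1$ works.

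**Case (A.2).** Here $G^2R\le1$. Write $g=\nabla u$ with $|u|\le R$, and take $F\propto e^{G^2u/2}$. Then $F\le e$. By (8),
$$P\big(F(\mathcal Tg+G|g|)\big)=P\big(F\,(G|g|-\tfrac12G^2|g|^2)\big)\le\tfrac12 .$$

**Case (A.3).** By (2), every bounded Lipschitz $f$ satisfies
$$P(G^2f^2)\le\tfrac1{12}\big(P(f^2)/C_P+P(|\nabla f|^2)\big). \tag{9}$$
In particular $G\in L^2(P)$. Write $g=\nabla u$, and take conditional expectations under $P$:
$$a_0(t)=\mathbb E[G^2\mid u=t],\qquad a_1(t)=\mathbb E[G|g|\mid u=t],\qquad a_2(t)=\mathbb E[|g|^2\mid u=t].$$
We choose nonnegative versions with $a_1^2\le a_0a_2$. For $K>0$, with the convention $0/0=0$, define
$$\psi(t)=\min\Big(K,\frac{a_1(t)}{a_2(t)}\Big)\mathbb I[|t|\le K],\qquad F(x)\propto\exp\int_0^{u(x)}\psi(t)\,dt,\qquad P(F)=1 .$$

The function $F$ is bounded and Lipschitz, and $\nabla F=\psi(u)Fg$ almost everywhere. Indeed, on $\{g\ne0\}$ preimages of null sets under $u$ are null, and on $\{g=0\}$ both sides vanish.

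Let $f=F^j$ with $j\in\{1,2\}$. Since $f$ is a function of $u$ and $\psi^2a_2\le a_0$, (9) gives
$$P(|\nabla f|^2)=j^2P\big(f^2\psi(u)^2a_2(u)\big)\le4P(f^2G^2)\le\tfrac13\big(P(f^2)/C_P+P(|\nabla f|^2)\big).$$
Thus $C_P\,P(|\nabla f|^2)\le P(f^2)/2$. The Poincaré inequality now gives $P(f^2)\le2P(f)^2$. Hence $P(F^2)\le2$ and $P(F^4)\le8$, whatever the values of $K$ and $\|g\|$.

Finally, by (8),
$$P\big(F(\mathcal Tg+G|g|)\big)=P\big(F\cdot(a_1-\psi a_2)(u)\big)\le\sqrt2\,\big\|(a_1-\psi a_2)(u)\big\|_{L^2(P)}.$$
As $K\to\infty$, the function $a_1-\psi a_2$ tends to zero pointwise and stays between $0$ and $a_1$. Since $a_1(u)\in L^2(P)$, the right side is at most $\frac12$ for large $K$. ∎

## E Proof of Theorem 5: Lower bounds for every procedure

We draw a regular instance at random and prove each bound with overall probability at least $3/4$. Some fixed instance then satisfies the bound. Taking $A$ large ensures that $d$ exceeds any required absolute constant.

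### E.1 A random instance

Write $x=(a,b,y)\in\mathbb R\times\mathbb R\times\mathbb R^{d-2}$. Under a product measure $\Gamma$, let $(b,y)$ be standard Gaussian. The remaining choices depend on the part of the theorem.

- In part (a), let $a$ be standard Gaussian, and set $\lambda=1$ and $\varsigma(x)=\operatorname{sign}b$.
- In part (b), let $a\sim\mathcal N(0,\lambda^2)*\mathrm{Unif}[-\pi,\pi]$ with $\lambda=d^7\sqrt L$, and set $\varsigma=1$.

In both parts the score $s_0$ of $\Gamma$ is $1$-Lipschitz. In part (b), its first coordinate is at most $(|a|+\pi)/\lambda^2$ in absolute value, and $\Gamma$ has Poincaré constant $\lambda^2+4$.

**Random phases.** Consider the $d$ tilings of $\mathbb R^{d-2}$ by unit cubes obtained by shifting the standard tiling by $\frac jd(1,\dots,1)$, for $j=0,\dots,d-1$. Choose a smooth $\chi:\mathbb R\to[0,1]$, compactly supported in $(0,1)$ and equal to $1$ on $[\frac1{2d},1-\frac1{2d}]$, with $|\chi'|\le Cd$ and $|\chi''|\le Cd^2$. For each cube $J$, let $\psi_J$ be the product of translates of $\chi$ that is supported in $J$.

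Each coordinate of $y$ is at distance less than $\frac1{2d}$ from the grid of at most one tiling. There are more tilings than coordinates, so every $y$ has some $J$ with $\psi_J(y)=1$.

Draw i.i.d. $\theta_{J,l}\sim\mathrm{Unif}[0,2\pi]$, put $\eta=d^{-6}$, and set
$$\theta_l(y)=\sum_J\theta_{J,l}\psi_J(y),\qquad U_l(x)=\eta\sin(a+\theta_l(y)),\qquad s_l=s_0+\nabla U_l .$$
For each $y$, the phases $\theta_l(y)$ are independent over $l$ and uniform modulo $2\pi$.

At most $d$ of the $\psi_J$ are nonzero near any point. So $|\nabla\theta_l|\le Cd^{5/2}$ and $\|\nabla^2\theta_l\|_{\rm op}\le Cd^4$. It follows that $|\nabla U_l|\le\frac12$ and $\|\nabla^2U_l\|_{\rm op}\le\frac12$.

**The target and the sampler.** Let $U=\frac1L\sum_lU_l$ and $Z(x)=\varsigma(x)\sum_l\cos(a+\theta_l(y))$. Then $\varsigma\,\partial_aU=\eta Z/L$ and $\partial_bU=0$. Define
$$dP\propto e^U\,d\Gamma,\qquad dQ=\big(1+\tfrac12\operatorname{sign}Z\big)\,d\Gamma .$$

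The measure $Q$ has mass one. In part (a), this is because $Z$ is odd in $b$. In part (b), $Z$ changes sign under $a\mapsto a+\pi$, and $a$ is uniform modulo $2\pi$.

Since $|U|\le\eta$, we have $dP/dQ\le4$, so the instance is regular. The Hessian bound in part (a) is immediate. In part (b), the Holley–Stroock perturbation bound gives the Poincaré constant $e^{2\eta}(\lambda^2+4)\le d^{15}L$.

**The law of the data.** Write $x_i=(a_i,b_i,y_i)$, $Z_i=Z(x_i)$, and $\Lambda=\lambda\sqrt d$. Let $\mathcal X$ be the set of samples satisfying
$$|a_i|\le\Lambda,\qquad b_i^2+|y_i|^2\le2d,\qquad|y_i-y_j|^2>d\quad(i\ne j).$$
Gaussian tail bounds give $\Gamma^{\otimes n}(\mathcal X)\ge1-Cn^2e^{-cd}\ge0.99$.

On $\mathcal X$, no cube contains two of the $y_i$. The blocks $\Theta_{il}=(\theta_{J,l})_{J\ni y_i}$ are therefore disjoint. Each block determines both $s_l(x_i)$ and
$$c_{il}=\varsigma(x_i)\cos(a_i+\theta_l(y_i)),$$
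and $Z_i=\sum_lc_{il}$. Under the prior, the $c_{il}$ are independent cosines of uniform angles.

The joint law of the phases and the sample has density $\prod_i(1+\frac12\operatorname{sign}Z_i)$ with respect to the prior times $\Gamma^{\otimes n}$. For a sample in $\mathcal X$, the factors are independent under the prior and have mean one. Hence $\mathbb P(\mathcal X)=\Gamma^{\otimes n}(\mathcal X)$, and the same product is the conditional density of the phases given the sample.

From now on we condition on a sample in $\mathcal X$. We also reveal all of $\Theta_{il}$ whenever the procedure evaluates $s_l(x_i)$.

### E.2 Two lemmas

**Lemma 9 (The bias cannot be cancelled cheaply).** *For any $v\in[0,\infty)^n$ determined by the procedure's observations and randomness, with probability at least $0.8$,*
$$\sum_iv_iZ_i\ge\frac{\sqrt L}8\sum_iv_i-\big(12\sqrt N+4\sqrt L\big)|v| .$$

**Proof.** Let $N_i$ be the number of distinct terms evaluated at $x_i$, and let $S_i$ be the sum of the corresponding $c_{il}$. Let $\mathbb E_i$ denote expectation with the $i$th factor of the density removed. Under $\mathbb E_i$, each newly revealed $c_{il}$ has conditional mean $0$ and variance $\frac12$. So $\mathbb E_iS_i^2=\frac12\mathbb E_iN_i$. The removed factor lies in $[\frac12,\frac32]$, and therefore
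$$\mathbb ES_i^2\le\tfrac32\,\mathbb EN_i. \tag{10}$$

Now condition on all observations and on the procedure's randomness. The unrevealed blocks at different points remain independent. Let $Z'$ be a sum of $L-N_i$ independent cosines of uniform angles. The conditional law of $Z_i$ is that of $S_i+Z'$ reweighted by $1+\frac12\operatorname{sign}(S_i+Z')$. Its variance is at most $3\,\mathbb EZ'^2\le3L/2$. Its mean is
$$\mu_i=\frac{S_i+\frac12\mathbb E|S_i+Z'|}{1+\frac12\mathbb E\operatorname{sign}(S_i+Z')},$$
where the expectations are over $Z'$.

Symmetry, Hölder's inequality, and $\mathbb EZ'^4\le3(\mathbb EZ'^2)^2$ give $\mathbb E|S_i+Z'|\ge\mathbb E|Z'|\ge\sqrt{(L-N_i)/6}$. Hence
$$\mu_i\ge\sqrt L/8-e_i,\qquad e_i=\sqrt{N_i}/8+2|S_i| .$$

By (10), $\mathbb E\sum_ie_i^2\le13N$. So $\sum_ie_i^2\le130N$ with probability at least $0.9$. By the conditional Chebyshev inequality, $|\sum_iv_i(Z_i-\mu_i)|\le\sqrt{15L}\,|v|$ with probability at least $0.9$. Cauchy–Schwarz applied to $\sum_iv_ie_i$ completes the proof. ∎

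**Lemma 10 (A small discrepancy spreads the weights).** *On $\mathcal X$, every probability measure $\nu=\sum_iw_i\delta_{x_i}$ satisfies $|w|\le C\min(\mathcal S_1(\nu),\mathcal S_2(\nu))$.*

**Proof.** Let $u=\sum_iw_i\varphi(\cdot-x_i)$, with $\varphi$ from (3). We have $\nabla\varphi(0)=0$ and $cd\le-\Delta\varphi(0)\le Cd$.

On $\mathcal X$, $|s(x_j)|\le C\sqrt d$ and $|x_i-x_j|^2>d$ for $i\ne j$. So $\varphi$, $|\Delta\varphi|$, and $|s(x_j)||\nabla\varphi|$ are all at most $Cde^{-d}$ at $x_j-x_i$. These off-diagonal terms are negligible, because $|w|^2\ge1/n$ and $d\ge A\log n$. The contractive embedding in Appendix A then gives
$$\|u\|_{H_k}^2\le C|w|^2,\qquad\|\nabla u\|_{H_k^d}^2\le Cd|w|^2,\qquad-\nu(\mathcal T\nabla u)\ge cd|w|^2 .$$
Divide the last bound by either norm. ∎

### E.3 Proof of part (a)

Let $D=\mathcal S_1(\nu)$ and $\rho(x)=-2\Phi'(|x|^2)$. The functions $a\rho$ and $b\rho$ are first derivatives of $k(x,\cdot)$ at the origin, so they have unit norm in $H_k$. For either kernel, $\rho(x_i)\ge d^{-2}$ on $\mathcal X$, and $|b|\rho\le1$ everywhere. Put $v_i=w_i\rho(x_i)|b_i|\le w_i$.

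The rotation field $g=\rho\cdot(b,-a,0)$ has norm $\sqrt2$. It has zero divergence and is orthogonal to $s_0(x)=-x$. Thus $\mathcal Tg=\rho\,b\,\partial_aU=\rho|b|\,\eta Z/L$, and
$$\sum_iv_iZ_i\le\sqrt2\,d^6LD. \tag{11}$$

The field $g=\rho\cdot(0,b,0)$ has norm $1$. By (1), it satisfies $\mathcal Tg\ge\rho(1-4b^2)$. Hence
$$4\sqrt{2d}\sum_iv_i\ge d^{-2}-D .$$
If $D>d^{-2}/2$, the claim already holds. Otherwise $\sum_iv_i\ge d^{-3}$.

In the latter case, on the event of Lemma 9, (11) and Lemma 10 give
$$d^{-3}\sqrt L\le CD\big(d^6L+\sqrt N\big).$$
This implies the stated bound. The overall probability is at least $0.99\cdot0.8>3/4$. ∎

### E.4 Proof of part (b)

Let $D=\mathcal S_2(\nu)$. Take $z=(2\Lambda,0,0)$ and $u=k(\cdot,z)$, which has unit norm. With $r_i=|x_i-z|^2$, (1) gives
$$\mathcal T\nabla u(x_i)=2|\Phi'(r_i)|\big(\langle s(x_i),z-x_i\rangle+O(d)\big).$$

On $\mathcal X$, the first coordinate of $s_0$ contributes at most $6\Lambda^2/\lambda^2=6d$ in absolute value to the inner product. The last $d-1$ coordinates of $s$ contribute $O(d)$. Therefore
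$$\mathcal T\nabla u(x_i)=2|\Phi'(r_i)|\Big((2\Lambda-a_i)\frac{\eta Z_i}L+O(d)\Big). \tag{12}$$

Let $\phi=|\Phi'(\Lambda^2)|$. For the inverse log kernel, $1/\phi\le C\Lambda^2\log^2\Lambda\le Cd^2\Lambda^2$, because $L\le n\le e^d$. Since $r_i\in[\Lambda^2,11\Lambda^2]$,
$$v_i:=w_i\,\frac{|\Phi'(r_i)|}\phi\cdot\frac{2\Lambda-a_i}{3\Lambda}\in[cw_i,w_i].$$

Averaging (12) under $\nu$ and using $\Lambda=d^{15/2}\sqrt L$ yields
$$\sum_iv_iZ_i\le\frac{CL}{\eta\Lambda}\Big(\frac D\phi+d\Big)\le Cd^{31/2}L^{3/2}D+C\sqrt{L/d}.$$

On the event of Lemma 9, Lemma 10 shows that the left side is at least $c\sqrt L-CD(\sqrt N+\sqrt L)$. For large $d$ the term $C\sqrt{L/d}$ is absorbed, leaving
$$\sqrt L\le CD\big(d^{31/2}L^{3/2}+\sqrt N\big).$$
This implies the stated bound, again with probability greater than $3/4$. ∎

## F Proof of Theorem 6: The cost of Stein reweighting

**Upper bounds.** On a regular instance, $s$ is $2$-Lipschitz. Thus, for every $v\in\mathbb R^d$,
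$$1=\int p(x+v)\,dx\ge P\big(e^{\langle s,v\rangle-|v|^2}\big).$$
Each coordinate of $s$ is therefore sub-Gaussian under $P$, and $P(|s|^4)\le Cd^2$. For both $\mathcal H_1$ and $\mathcal H_2$, $\sqrt{k_P}\le|s|+Cd$.

Take $\sigma=1$ and $\delta=\frac14$. If $M<\infty$, take $C_P=\kappa=M$. Each batch condition of Theorem 4 gives $3\gamma\le1$, so $V\le Cd^2$. It therefore suffices to run Algorithm 1 on the first $\lceil Cd^2/\varepsilon^2\rceil\le n$ points, and then $\ell\le Cd$.

The number of evaluations per point is:

- $L$ with exact scores, by (A.1) with $\sigma=0$;
- $O(\ell\varepsilon^{-2})$ for $\mathcal S_1$, by (A.1);
- $O(\ell\varepsilon^{-1})$ or $O(\ell M)$ for $\mathcal S_2$, by (A.2) or (A.3).

Choosing the cheapest option gives the upper bounds.

**Lower bounds.** Let $T=d^{-16}/(2\varepsilon)$. If $T<1$, then $\varepsilon^{-1}<2d^{16}$, and the bounds follow from $N_j\ge1$. Otherwise, apply Theorem 5(a) with $L_1$ terms and Theorem 5(b) with $L_2$ terms, where
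$$L_1=\min\big(L,\lfloor T^2\rfloor\big),\qquad L_2=\min\big(L,\lfloor M/d^{15}\rfloor,\lfloor T\rfloor\big).$$

Both numbers lie in $[1,n]$, and both instances have Poincaré constant at most $M$. Also $d^{-16}L_1^{-1/2}\ge2\varepsilon$ and $d^{-16}L_2^{-1}\ge2\varepsilon$. Success with probability $\frac12$ therefore requires $d^{-16}\sqrt{L_j/N_j}\le\varepsilon$, that is,
$$N_j\ge d^{-32}L_j\,\varepsilon^{-2}.$$
Since $L_1\ge cd^{-32}\min(L,\varepsilon^{-2})$ and $L_2\ge cd^{-16}\min(L,M,\varepsilon^{-1})$, the theorem follows. ∎
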